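# Transient Limits of Line Failure Localization in Tree-Partitioned Power Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When balancing areas are connected in a tree, the unified controller confines a non-critical line failure to its own area at steady state. We determine how far this guarantee extends to the transient. We use the linearized swing model with identical lines and buses, and let lines heat with a time constant $\tau$ above a fixed threshold. We construct a planar network with $k$ areas, loaded to at most 60%, in which a line fails in an area with little reserve. In the meshed network the failure needs no control. After one tie-line is switched off to form the tree, the steady state still needs no redispatch, but every control signal that prevents a second trip must act in $\Omega(k/(\log k+\sqrt\tau))$ areas. We also prove matching bounds for networks with bounded area sizes and degrees, line margin $\mu\le2/5$, and ample reserves outside the failed area. For failures that this area could handle with a bounded transient if its tie-line flows were frozen, the worst-case number of areas involved has order $\min\{2^{\Theta(1/\mu)},\,1+k/(1+\mu\tau)\}$.

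## I. Introduction

Liang, Guo, Zocca, Low and Wierman [1] proposed to switch off tie-lines until the balancing areas of a grid form a tree, and to operate the result under the *unified controller* (UC). They proved that a non-critical failure then leads to an equilibrium in which no line is overloaded and only the areas containing the failure change their injections.

Their analysis treats transient overloads as too short to trip a line, and it allows the other areas to move during the transient (see also [3]). A stronger guarantee would say that the equilibrium can be reached safely by controlling only the failed area and a few neighbors. We ask whether any controller can offer this.

**Contributions of this paper:** *We show that, once lines heat during the transient, a failure that is perfectly localized at equilibrium can force control action across the grid.* The obstruction is a phase shift. A failure changes the angle difference between the tie-lines of its area. At steady state the subnetworks behind these tie-lines absorb the change by rotating rigidly, which alters no flow. But rotation takes energy, and an uncontrolled subnetwork receives energy only through its bridge. If it is large, it acts for a long time as a fixed angle reference. Two such subnetworks close the loop that the tree partition was meant to open.

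We add line heating to the model of [1] in Section II, recall the steady-state guarantee in Section III, and summarize our results in Section IV. In Section V we construct the example and prove a lower bound that holds for every control signal, including those computed centrally with full information. In Section VI we give two responses that match it for bounded areas and degrees. Section VII draws the consequences, one of which is that the UC dynamics of [4], with bounded gains, trip a line in our example when $k$ is large.

The theory of tree partitions [2], [5], [6] concerns steady-state flows, and [7], [8] design interfaces that can replace bridges. Simulations in [9] show that transients can cause cascades missed by static analysis, but they do not bound what control can achieve. Without flow limits, a disturbance can be decoupled by actuating a vertex cut [10] (see also [11]), so the neighbors of the failed area would suffice. We know of no earlier lower bound on the number of areas that must act under flow limits.

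Our tools are classical. The mechanism is a finite-time form of the gap between free and wired currents [12, Ch. 9]. Evaluating Laplace transforms at real points is a standard route to performance limits [13], and the $\mathcal H_2$ identity in the Appendix is familiar from [14].

## II. A Failure Model with Line Heating

### A. Fast-timescale Dynamics

All buses have inertia $M>0$ and damping $D>0$. All lines are identical, and units are chosen so that their susceptance and rating equal 1. Before the failure the network carries a DC power flow $f^{\rm pre}$.

At time 0 a line $(i,j)$ fails and leaves the network connected. Let $C$ be the post-contingency incidence matrix and $L=CC^T$. As in [1], the angle deviations satisfy
$$M\ddot\theta+D\dot\theta+L\theta=r+d(t),\qquad \theta(0)=\dot\theta(0)=0, \tag{1}$$
where $r_i=-r_j=f^{\rm pre}_{ij}$ and $r$ vanishes elsewhere. We write $\omega=\dot\theta$ for the frequency deviations, $f=C^T\theta$ for the flow deviations, and $F=f^{\rm pre}+f$ for the flows.

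A *response* is a bounded measurable signal $d(t)$ within given control limits $\underline d\le d(t)\le\overline d$, where $\underline d\le0\le\overline d$. A bus is *idle* if $d_j=0$ almost everywhere. Idle buses still provide the damping $D$, which may include a uniform droop.

### B. Line Tripping

We use a first-order heating model, as in [15]. The normalized temperature of a surviving line obeys
$$\tau\dot T_e=F_e^2-T_e,\qquad T_e(0)=(f_e^{\rm pre})^2, \tag{2}$$
and the line trips if $T_e$ exceeds 1. This tolerates short overloads and reduces to the limit $|F_e|\le1$ at steady state.

**Definition 1.** A response is ***safe*** if $T_e(t)\le1$ for all $e$ and $t$. Its ***footprint*** is the number of balancing areas that contain an endpoint of the failed line or a bus that is not idle.

Throughout, $\tau\ge\tau_0:=64M^2/D^3$. Logarithms are to base 2. The letters $c$ and $K$ denote positive constants that may change between occurrences and, unless stated otherwise, depend only on $M$ and $D$.

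## III. Tree Partitions and the Unified Controller

### A. The Steady-state Guarantee

A network is *tree-partitioned* if its balancing areas are its bridge-blocks, so that the tie-lines are exactly the bridges. Let $E$ be the area–bus membership matrix. The UC equilibrium $(f^*,d^*)$ solves
$$\min\sum_j c_j(d_j)\quad\text{s.t.}\quad L\theta=r+d,\quad EL\theta=0,\quad \underline f\le C^T\theta\le\overline f,\quad \underline d\le d\le\overline d. \tag{3}$$
Here $\overline f=1-f^{\rm pre}$, $\underline f=-1-f^{\rm pre}$, and each cost $c_j$ is strictly convex with its minimum at 0. The failure is *non-critical* if (3) is feasible.

For a non-critical failure inside an area $A$ of a tree-partitioned network, [1, Lemma 4 and Proposition 5] state that $f^*=0$ on the tie-lines and $d^*=0$ outside $A$.

### B. Self-contained Failures

To isolate the effect of the interconnection, we consider failures that $A$ could handle if its tie-line flows were frozen. In that case its angles would obey
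$$M\ddot\theta^A+D\dot\theta^A+L_A\theta^A=r+d^A(t),\qquad\theta^A(0)=\dot\theta^A(0)=0, \tag{4}$$
where $L_A$ is the Laplacian of the surviving internal lines of $A$.

**Definition 2.** A tree-partitioned network has ***margin*** $\mu\in(0,1)$ if $|f^{\rm pre}_e|\le1-\mu$ on every line. In such a network, a non-critical failure inside $A$ is ***self-contained*** if some response $d^A$ in (4) keeps $T_e\le1-\mu$ on the lines of $A$, converges to the restriction of $d^*$, and has
$$V:=\int_0^\infty\max_{j\in A}\big(|\dot\theta^A_j|+|M\ddot\theta^A_j+D\dot\theta^A_j|\big)\,dt<\infty .$$

We write $\varphi$ for the supremum of $|\theta_j^A(t)|$ over all times and all buses of $A$ incident to a tie-line. Note that $\varphi\le V$.

## IV. Main Results: Summary

Our first result concerns the planning phase of [1]. Switching off one tie-line can raise the smallest safe footprint from 1 to $\Omega(k/(\log k+\sqrt\tau))$, for a self-contained failure with $d^*=0$ and a margin of 40% (Theorem 10). The failed area has $O(\log k+\sqrt\tau)$ buses and a small reserve. Some restriction on its reserve is necessary, since $d=-r$ would cancel the failure.

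Our second result concerns the operating phase, for bounded area sizes, degrees and $V$. There are two ways to absorb the phase shift. One can spread it over the lines within distance about $\varphi/\mu$ of the failure. Alternatively, one can rotate the whole grid by controlling one area in every $\Theta(1+\mu\tau)$. In the worst case the better of the two is optimal, up to constant factors and a constant in the exponent (Theorem 11).

## V. A Failure That Cannot Be Localized

### A. The Network

Fix an integer $\ell\ge3$, a margin $\mu\in(0,2/5]$, a reserve $\eta\in[0,1/40]$, and a rooted tree $\mathcal T$ in which each bus has at most two children. The *original network* has three parts.

- The area $A$ is a ring. It consists of a path $v_{-\ell},\dots,v_0,\dots,v_\ell$ and a line $e_0$ joining the *ports* $v_+:=v_\ell$ and $v_-:=v_{-\ell}$.
- Two copies $\mathcal T_\pm$ of $\mathcal T$ have their roots joined to $v_\pm$. Each of their buses is an area. The *depth* of such a bus is its distance from the port.
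- A bus $b$, also an area, is joined to both ports.

This network is planar, has maximum degree 4, and has $k=2|\mathcal T|+2$ areas. To make it tree-partitioned, one of the two tie-lines of $b$ must be switched off. We call either outcome the *revised network*.

Both networks have the same injections, namely those that produce the following flows on the revised network.

- The line $e_0$ carries $1/2$ and every other ring line carries $1/(4\ell)$, in the direction from $v_+$ to $v_-$.
- The remaining tie-line of $b$ carries nothing.
- Every tree line, including the line to the port, carries $1-\mu$. It is directed away from $v_+$ in $\mathcal T_+$ and towards $v_-$ in $\mathcal T_-$.

Both routes around the ring have angle drop $1/2$, so this is a DC power flow. We orient lines along it.

The line that fails is $e_0$. The control limits satisfy $\sum_{j\in A}\max\{\overline d_j,-\underline d_j\}\le\eta$ and are arbitrary outside $A$. We first check that this failure is mild.

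**Proposition 3.**

*(a) In the revised network the failure is non-critical with $d^*=0$, and no flow exceeds $1-\mu$ before the failure or at equilibrium. The failure is self-contained with $d^A\equiv0$, and $V$ depends only on $\ell,M,D$. Moreover $\varphi\le\ell$, and $\varphi=\ell/2$ if $D^2\ge16M$.*

*(b) If $\mu=2/5$, the response $d\equiv0$ is safe in the original network.*

*Proof.* We use the modal estimates of Lemma 13 in the Appendix, which include a comparison with the inertia-free dynamics $D\dot\theta^\circ+L\theta^\circ=r$.

(a) With $d=0$, the equilibrium deviation is $1/2$ on the surviving ring lines and zero elsewhere. The ring flows become $1/2+1/(4\ell)\le7/12<1-\mu$. Thus $d=0$ is feasible for (3), and hence optimal.

In the inertia-free version of (4), the deviations along the path satisfy $D\dot f_i=f_{i+1}-2f_i+f_{i-1}$, with initial values 0 and boundary values $1/2$. They stay in $[0,1/2]$ by the maximum principle. Lemma 13(iii) gives $T_e\le(7/12+1/16)^2<1-\mu$. Since $r$ sums to zero, every excited mode of (4) converges exponentially, so $V<\infty$.

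Let $r_\zeta$ be the coordinates of $r$ in an orthonormal eigenbasis of $L_A$, indexed by the eigenvalues $\zeta$. By symmetry,
$$\theta^A_{v_+}(t)=-\theta^A_{v_-}(t)=r^T\theta^A(t)=\sum_{\zeta>0}\frac{r_\zeta^2}{\zeta}S_\zeta(t),$$
where $S_\zeta$ is the step response of Lemma 13. The limit of this expression is $\ell/2$, so Lemma 13(ii) gives both claims on $\varphi$.

(b) Before the failure the ports exchange $1/2+1/(4\ell)$ over three parallel routes with susceptances $1$, $1/2$ and $1/(2\ell)$. Hence $e_0$ carries $a=(2\ell+1)/(6\ell+2)<1/2$, and no line carries more than $3/5$.

After the failure, $\theta^\circ$ is odd under the reflection that exchanges the two sides, so it vanishes at $v_0$ and $b$. On the positive side, the maximum principle keeps $\theta^\circ$ between 0 and its steady state. The largest steady-state value is $a/(1+1/\ell)<1/3$. All inertia-free flows are therefore at most $3/5+1/3=14/15$ in magnitude, and Lemma 13(iii) gives $\sqrt{T_e}\le14/15+1/16<1$. ∎

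### B. A Static Condition for Safety

For $s>0$, define the discounted average $\hat x=s\int_0^\infty e^{-st}x(t)\,dt$, and set
$$g=Ms^2+Ds,\qquad\nu=\mu(1+\tau s).$$

**Lemma 4.** *Every safe response satisfies*
$$g\hat\theta+L\hat\theta=r+\hat d. \tag{5}$$
*On each line with $f_e^{\rm pre}=1-\mu$ we have $\hat f_e\le\nu$, and also $|\hat f_e|\le2$ if $\tau s\le1$.*

*Proof.* The averages exist because $d$ is bounded, and (5) is the transform of (1). Transforming (2) and using $\hat T_e\le1$ gives
$$\widehat{F_e^2}=(1+\tau s)\hat T_e-\tau s(1-\mu)^2\le1+2\tau s\mu .$$
By Jensen's inequality, $|1-\mu+\hat f_e|\le1+\tau s\mu$. Both bounds follow. ∎

Equation (5) is a DC power flow in which every bus is tied to a common reference with susceptance $g$. This network is meshed even when the physical one is tree-partitioned. We apply it to the revised network.

**Lemma 5.** *Suppose $\gamma:=1/2-\nu-\eta>0$, and let $X:=\ell\gamma/(1+2g\ell^2)$. For every safe response there is a sign $\sigma$ such that $y:=\sigma\hat\theta$ satisfies $y_j\ge X-h\nu$ at every bus $j$ of depth $h$ in $\mathcal T_\sigma$.*

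*Proof.* Reflecting the network and reversing all signs exchanges the two ways of switching. We may thus assume that $b$ remains attached to $v_+$.

Let $x_0,\dots,x_{2\ell}$ be the values of $\hat\theta$ along the path from $v_-$ to $v_+$. The discounted deviation entering $v_-$ from $\mathcal T_-$ is at most $\nu$. Summing (5) over the first $i$ buses of the path therefore gives
$$x_i-x_{i-1}\ge\gamma+g\sum_{j<i}x_j,\qquad1\le i\le2\ell .$$
Suppose $x_0>-X$. If $x_0,\dots,x_{i-1}$ all exceed $-X$, then
$$x_i-x_{i-1}\ge\gamma-2g\ell X=X/\ell>0.$$
By induction this holds for every $i$, so $x_{2\ell}>X$.

Hence $\sigma\hat\theta_{v_\sigma}\ge X$ for some sign $\sigma$. By Lemma 4 and the orientation of the tree lines, $y$ drops by at most $\nu$ on each step away from $v_\sigma$. ∎

We will mostly use
$$s_0=\frac{\min\{1/8,\ 1/(2M+2D)\}}{\tau+\ell^2}.$$
For $s=s_0$ we have $\nu\le9\mu/8$, $\gamma\ge1/40$ and $2g\ell^2\le1$. It follows that $X\ge\ell/80$, and that
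$$g\ge\frac c{\tau+\ell^2},\qquad\frac X\nu\ge\frac\ell{90\mu},\qquad y_j\ge\frac\ell{160}\ \text{ at depths up to }\frac{\ell}{180\mu}. \tag{6}$$

### C. Counting the Areas That Must Act

Let $\mathcal T$ now be the complete binary tree with $H$ levels, so that $k=2^{H+1}$. Lemma 5 forces large angles deep inside one tree. The next lemma shows that a large idle subtree cannot follow.

**Lemma 6.** *In the setting of Lemma 5, if a bus $w$ of depth $h$ in $\mathcal T_\sigma$ and all its descendants are idle, then $y_w\le\nu(1+2^{h-H}/g)$.*

*Proof.* Let $n=H-h$. For $0\le i\le n$, let $z_i$ be the mean of $y$ over the $2^i$ buses that lie $i$ levels below $w$. Let $\Phi_0\le\nu$ be the drop of $y$ on the line entering $w$, and put $\Phi_i=2^i(z_{i-1}-z_i)$ for $i\ge1$. Summing (5) over levels $i,\dots,n$ gives
$$\Phi_i=g\sum_{j=i}^n2^jz_j .$$
By backward induction, all $z_i$ and $\Phi_i$ have the sign of $z_n$. If $z_n\le0$, then $y_w=z_0\le0$. Otherwise $0<\Phi_i\le\Phi_0\le\nu$, and
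$$y_w=\frac{\Phi_n}{g2^n}+\sum_{i=1}^n2^{-i}\Phi_i\le\nu\Big(\frac1{g2^n}+1\Big).\qquad∎$$

**Proposition 7.** *In the revised network with complete binary trees, the footprint $N$ of every safe response satisfies*
$$N\ge c\,\min\Big\{2^{\ell/(180\mu)},\ \frac k{1+\mu\ell+\mu\tau/\ell}\Big\}. \tag{7}$$
*If $k$ is large enough in terms of $\ell,\mu,\eta,\tau,M,D$, then also $N\ge2^{Y-4}$, where $Y=\ell(1/2-\eta-\mu)/\mu$.*

*Proof.* Let $h$ be the least integer with $2^{h-1}\ge N$, so that $2^h<4N$. If $h>H$, then $N>k/4$ and both claims hold.

Otherwise, consider the $2^{h-1}$ disjoint subtrees of $\mathcal T_\sigma$ rooted at depth $h$. At most $N-1$ tree buses are not idle, so one of these subtrees is idle. Lemmas 5 and 6 give, for every $s$ with $\gamma>0$,
$$\frac X\nu\le h+1+\frac{2^{h-H}}g\le\log N+3+\frac{8N}{gk}. \tag{8}$$
Take $s=s_0$. By (6), either $\log N+3\ge\ell/(180\mu)$ or
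$$N\ge\frac{gk\ell}{1440\mu}\ge\frac{ck}{\mu\ell+\mu\tau/\ell}.$$
This proves (7).

As $s\to0$ we have $X/\nu\to Y$. Fix $s$ with $\gamma>0$ and $X/\nu\ge Y-1/2$. If $N<2^{Y-4}$ and $k\ge2^Y/g$, the right side of (8) is less than $Y-1/2$, a contradiction. ∎

The bound does not require the response to be causal, distributed or convergent, and it does not depend on the reserves outside $A$.

## VI. Responses with a Small Footprint

We now consider any tree-partitioned network with $k\ge2$ areas, margin $\mu$, at most $\bar n$ buses per area, and degrees at most $\Delta$. We assume that the failure is self-contained in $A$ and that the control limits outside $A$ are large enough. A response *converges* if $(\omega,f,d)\to(0,f^*,d^*)$.

Each component of the network outside $A$ is attached to $A$ by a single tie-line. For a bus $j$ in such a component, let $a(j)$ be the endpoint of this tie-line in $A$. For $j\in A$, let $a(j)=j$. Define
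$$\theta^{\rm ref}_j=\theta^A_{a(j)},\qquad u_j=\begin{cases}M\ddot\theta_j^{\rm ref}+D\dot\theta_j^{\rm ref},&j\notin A,\\0,&j\in A.\end{cases}$$
Then $\theta^{\rm ref}$ solves (1) with $d=d^A+u$, and only the internal lines of $A$ change their flows.

Since $V<\infty$, the angles $\theta^A$ converge and $\dot\theta^A\to0$. By (4), $M\ddot\theta^A+D\dot\theta^A$ has a limit, which is zero because the function is integrable. Hence $u\to0$ and $L\theta^{\rm ref}(\infty)=r+d^*$. This reference response is safe and converges, but it may use every area. We thin it out in two ways.

### A. Spreading the Phase Shift

**Proposition 8.** *There is a safe, convergent response in which every bus at distance more than $\varphi/\mu+2$ from $A$ is idle.*

*Proof.* Let $R=\lfloor\varphi/\mu\rfloor+1$. Let the weight $\alpha_j$ equal 1 at distance at most 1 from $A$, equal 0 at distance at least $R+1$, and be linear in the distance in between. For $\varepsilon>0$ put $\beta(t)=1-e^{-\varepsilon t}$ and
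$$\theta^1_j=\alpha_j\theta^{\rm ref}_j,\qquad\psi_j=(1-\alpha_j)\theta_j^{\rm ref}(\infty),\qquad\bar\theta=\theta^1+\beta\psi .$$
Apply the response
$$d=M\ddot\theta^1+D\dot\theta^1+L\bar\theta-r.$$
On $A$ and its neighboring buses we have $\bar\theta=\theta^1=\theta^{\rm ref}$, so $d=d^A$ on $A$. At distance at least $R+2$, the weight vanishes at the bus and at all its neighbors, so the bus is idle. Also $\bar\theta\to\theta^{\rm ref}(\infty)$, and thus $d\to d^*$.

The error $\xi=\theta-\bar\theta$ satisfies
$$M\ddot\xi+D\dot\xi+L\xi=-(M\ddot\beta+D\dot\beta)\psi,\qquad\xi(0)=0,\quad\dot\xi(0)=-\varepsilon\psi .$$
For the fixed network, the initial data and the input are uniformly $O(\varepsilon)$, and the input tends to zero. The modes with positive eigenvalue are exponentially stable, as is the velocity of the constant mode. Hence $C^T\xi=O(\varepsilon)$ uniformly in time, and $C^T\xi$ and $\dot\xi$ tend to zero. The response therefore converges.

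It remains to check safety. Inside $A$, the flows of $\bar\theta$ are those of (4), so $T_e\le1-\mu+O(\varepsilon)$. On the tie-lines of $A$, the deviation of $\bar\theta$ is zero. On any other line $(i,j)$, with $a=a(i)=a(j)$, it equals
$$(\alpha_i-\alpha_j)\Big[(1-\beta)\theta_a^A(t)+\beta\big(\theta_a^A(t)-\theta^A_a(\infty)\big)\Big].$$
Because $\theta^A_a$ converges, the second term in the bracket tends to zero uniformly in $t$ as $\varepsilon\to0$. So $|f_{ij}|\le\varphi/R+o(1)$, and $\varphi/R<\mu$. The response is safe for small $\varepsilon$. ∎

In particular, the network of Section V has safe responses when the other areas have enough reserve, so Proposition 7 is not vacuous. With binary trees, the footprint above is at most $2^{\varphi/\mu+3}$. If $\eta=0$, $D^2\ge16M$ and $k$ is large, the smallest safe footprint thus satisfies
$$2^{\ell/(2\mu)-\ell-4}\le N\le2^{\ell/(2\mu)+3}.$$
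For fixed $\ell$, this determines it up to a constant factor.

### B. Rotating the Grid from a Sparse Set of Areas

**Proposition 9.** *There is a constant $K_1$, depending only on $\bar n,\Delta,V,D$, such that some safe, convergent response has footprint at most $1+\lfloor(k-1)/q\rfloor$, where $q=\max\{1,\lfloor\mu\tau/K_1\rfloor\}$.*

*Proof.* Let $K_0=8V(1+3V)+V^2/(2D)$ and $K_1=\bar n^2\Delta(1+K_0)$.

First we choose the areas. Root the tree of areas at $A$. As long as possible, mark a deepest area other than $A$ whose remaining subtree has at least $q$ areas, and remove that subtree from consideration. At most $\lfloor(k-1)/q\rfloor$ areas are marked. A component of unmarked areas that avoids $A$ has fewer than $q$ areas. The component containing $A$ has at most $\bar n\Delta q$ areas, since $A$ has at most $\bar n\Delta$ tie-lines. Every component $\mathcal U$ of unmarked buses thus has $n\le\bar n^2\Delta q$ buses.

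Next we define the response. Write $\xi=\theta-\theta^{\rm ref}$. Apply $d^A$ on $A$, apply $d_j=u_j+(L\xi)_j$ in the marked areas, and leave all other buses idle. Then $\xi\equiv0$ on the marked buses. On each component $\mathcal U$,
$$M\ddot\xi+D\dot\xi+L_{\mathcal U}\xi=-u,\qquad\xi(0)=\dot\xi(0)=0,$$
where $L_{\mathcal U}$ is the principal submatrix of $L$. Since $u$ is bounded and tends to zero, the response is bounded and converges, as in the previous proof. If $q=1$, all areas other than $A$ are marked, so $\xi\equiv0$ and the response is safe. Assume $q\ge2$.

Fix a line with an endpoint in $\mathcal U$, and let $\delta(t)$ be its entry of $C^T\xi$. On $\mathcal U$ we have $\int_0^\infty\|u\|_2\,dt\le\sqrt n\,V$. Since $\delta^2\le\xi^TL_{\mathcal U}\xi$, Duhamel's formula, Minkowski's inequality and Lemma 13(i) give
$$\int_0^\infty\delta^2\,dt\le\frac{nV^2}{2D}. \tag{9}$$

Let $w(t)=\int_0^t\xi$ on $\mathcal U$, extended by zero. In the same way, Lemma 13(ii) gives $\|L_{\mathcal U}w\|_2\le2\sqrt n\,V$, so $\|L_{\mathcal U}w\|_1\le2nV$.

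The difference of $w$ across any line is at most $\|L_{\mathcal U}w\|_1$. To see this, consider a line with $w_i>w_j$. If $w_i>0$, sum $L_{\mathcal U}w$ over the set $\{w\ge w_i\}$. The result is a sum of positive differences across the boundary of this set, one of which is $w_i-w_j$. If $w_i\le0$, apply the same argument to $-w$. Hence
$$\Big|\int_0^t\delta\Big|\le2nV\quad\text{for all }t. \tag{10}$$

Finally, let $F^{\rm ref}$ and $T^{\rm ref}\le1-\mu$ be the flow and temperature of this line under the reference response. By (2),
$$\tau\big(T(t)-T^{\rm ref}(t)\big)=\int_0^te^{-(t-t')/\tau}\big(2F^{\rm ref}\delta+\delta^2\big)\,dt'.$$
The flow $F^{\rm ref}$ has total variation at most $2V$ and magnitude at most $1+2V$. Integrating the first term by parts and using (9) and (10), we bound the right side by
$$4nV(2+6V)+\frac{nV^2}{2D}=K_0n\le K_1q\le\mu\tau .$$
Thus $T\le1$. Lines between marked buses keep their reference flows, so the response is safe. ∎

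## VII. The Limits of Localization

### A. The Cost of Switching Off One Tie-line

We also examine UC itself. In our sign convention, the controller of [4, eq. (18)] is
$$\begin{aligned}
\dot\lambda&=\Gamma^\lambda(r+d-L\vartheta),&\dot\pi&=\Gamma^\pi EL\vartheta,\\
\dot\rho^+&=\Gamma^+[C^T\vartheta-\overline f]^+_{\rho^+},&\dot\rho^-&=\Gamma^-[\underline f-C^T\vartheta]^+_{\rho^-},\\
\dot\vartheta&=\Gamma^\vartheta\big(L\lambda-LE^T\pi-C(\rho^+-\rho^-)\big).
\end{aligned} \tag{11}$$
Here $d_j$ minimizes $c_j(d_j)+(\omega_j+\lambda_j)d_j$ within finite control limits. The gains $\Gamma$ are positive diagonal matrices, the projections keep $\rho^\pm\ge0$, and all states start at zero. Let $\kappa$ be the largest entry of $\Gamma^\lambda$.

**Theorem 10.** *Let $\tau\ge\tau_0$ and let $k\ge4$ be a power of two. Take the network of Section V with complete binary trees, $\mu=2/5$, $\eta\le1/40$ and $\ell=\lceil72\log k+\sqrt\tau\rceil$.*

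*(a) In the original network, $d\equiv0$ is safe.*

*(b) In the revised network, $d^*=0$ and no line is loaded above 60% before the failure or at equilibrium. Yet every safe response has footprint at least $ck/(\log k+\sqrt\tau)$.*

*(c) In the revised network, the controller (11) trips a line whenever $k>K(1+\kappa)(\tau+\log^2k)^3$.*

*Proof.* Part (a) and the first sentence of (b) are Proposition 3. Since $180\mu=72$, we have $2^{\ell/(180\mu)}\ge k$. Also $\tau/\ell\le\sqrt\tau$. The rest of (b) follows from (7).

For (c), let
$$2Q=M\|\omega\|^2+\|f\|^2+\sum_z z^T\Gamma^{-1}z,$$
where $z$ ranges over the five controller states, each with its own gain. In the derivative along (1) and (11) the bilinear terms cancel, leaving
$$\dot Q=(\omega+\lambda)^T(r+d)-D\|\omega\|^2-\overline f^T\rho^++\underline f^T\rho^-.$$
We have $\underline f\le0\le\overline f$, and the choice of $d_j$ gives $(\omega_j+\lambda_j)d_j\le c_j(0)-c_j(d_j)\le0$. As $\|r\|^2=1/2$,
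$$\dot Q\le r^T(\omega+\lambda)\le\sqrt{(1/M+\kappa)Q}.$$
Since $Q(0)=0$, it follows that $\|\omega(t)\|\le K\sqrt{1+\kappa}\,t$. Hence $\|\hat\theta\|\le K\sqrt{1+\kappa}/s^2$ for every $s>0$.

Suppose the response is safe, and take $s=s_0$. By (6), each of the $k/4$ leaves of one tree has $|\hat\theta_j|\ge\ell/160$. Thus $k\ell^2\le K(1+\kappa)(\tau+\ell^2)^4$. Since $\tau\le\ell^2\le K(\tau+\log^2k)$, this gives $k\le K(1+\kappa)(\tau+\log^2k)^3$. ∎

A planner who checks only steady-state flows would see no danger in this failure, with or without the tie-line. Neither would one who simulates the failed area with its tie-line flows held fixed.

### B. The Worst-case Footprint

Fix $\bar n\ge7$, $\Delta\ge4$, and a bound $\bar V$ at least as large as the value of $V$ in Proposition 3 for $\ell=3$. Consider all tree-partitioned networks with at most $k$ areas, margin $\mu$, at most $\bar n$ buses per area and degrees at most $\Delta$. In each, consider all self-contained failures with $V\le\bar V$, with no control limits outside the failed area. Let $N^*(k,\mu,\tau)$ be the maximum, over these instances, of the smallest footprint of a safe, convergent response.

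**Theorem 11.** *For $k\ge4$, $0<\mu\le2/5$ and $\tau\ge\tau_0$,*
$$c\,\min\Big\{2^{c/\mu},\,1+\frac k{1+\mu\tau}\Big\}\le N^*(k,\mu,\tau)\le K\min\Big\{2^{K/\mu},\,1+\frac k{1+\mu\tau}\Big\},$$
*and $N^*=1$ if $\mu\tau\ge Kk$. The constants depend only on $M,D,\bar n,\Delta,\bar V$.*

*Proof.* For the lower bound, take the network of Section V with complete binary trees, $\ell=3$ and $\eta=0$. Let its number of areas be the largest power of two not exceeding $k$. It belongs to the class by Proposition 3(a). Now combine (7) with $N^*\ge1$.

For the upper bound, at most $\bar n\Delta^{\bar V/\mu+3}$ buses lie within distance $\varphi/\mu+2$ of $A$, so Proposition 8 gives the first term. In Proposition 9 we have $q\ge(1+\mu\tau)/(1+2K_1)$, which gives the second. If $\mu\tau\ge K_1k$, then $q\ge k$ and the footprint is 1. ∎

Theorem 11 quantifies the timescale separation assumed in [1]. For small margins and large $k$, control can be confined to the failed area throughout this class if and only if $\tau$ is at least of order $k/\mu$.

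### C. Networks of Lattice Shape

Binary trees grow exponentially, which a geographic network cannot do. A polynomial lower bound survives without such growth. A *comb* of side $m$ is the spanning tree of the $m\times m$ lattice formed by its first row and all its columns, rooted at an end of that row.

**Proposition 12.** *Let $\mathcal T$ be a comb of side $m$, so that $k=2m^2+2$. Let $\mu=2/5$, $\ell=144m$ and $\tau_0\le\tau\le k$. Then $d\equiv0$ is safe in the original network, while every safe response in the revised network has footprint $N\ge c\sqrt k$.*

*Proof.* The first claim is Proposition 3(b). For the second, take $s=s_0$. All depths are less than $2m=\ell/(180\mu)$, so (6) gives $y_j\ge\ell/160$ throughout $\mathcal T_\sigma$.

Sum (5) over the idle buses of $\mathcal T_\sigma$, of which there are at least $m^2-N$. At most $3N$ lines enter this set, and each has $|\hat f_e|\le2$ by Lemma 4. Hence $g(m^2-N)\ell/160\le6N$. Since $g\ge c/m^2$, we obtain $N\ge cm$. ∎

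## VIII. Conclusion

The localization guarantee of [1] cannot be extended from the equilibrium to the trajectory uniformly in the network size, by any controller. For self-contained failures with bounded areas, degrees and transients, the worst-case footprint has order $\min\{2^{\Theta(1/\mu)},1+k/(1+\mu\tau)\}$.

These are worst-case results for large networks in a linear model. They do not contradict the case studies of [1], which have at most four areas. Our upper bounds use knowledge of the failure and ample reserves outside the failed area, and we have not shown that a distributed feedback law attains them.

## Appendix: Modal Estimates

For $\zeta\ge0$, let $\chi_\zeta$ solve $M\ddot\chi+D\dot\chi+\zeta\chi=0$ with $\chi(0)=0$ and $\dot\chi(0)=1/M$. This is the impulse response of a mode with eigenvalue $\zeta$. Put $S_\zeta(t)=\zeta\int_0^t\chi_\zeta$. A mode with $\zeta=0$ has $S_0=0$ and carries no flow.

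**Lemma 13.**

*(i) For $\zeta>0$, $\ \zeta\int_0^\infty\chi_\zeta^2\,dt=1/(2D)$.*

*(ii) For $\zeta>0$, $\ 0\le S_\zeta\le2$ and $S_\zeta(t)\to1$. If $D^2\ge4M\zeta$, then $S_\zeta\le1$.*

*(iii) In any network, let $d\equiv0$, $\|r\|^2\le1/2$ and $\tau\ge\tau_0$. Let $F^\circ=f^{\rm pre}+C^T\theta^\circ$, where $D\dot\theta^\circ+L\theta^\circ=r$ and $\theta^\circ(0)=0$. Then $\sqrt{T_e(t)}\le\sup_{t'\ge0}|F_e^\circ(t')|+1/16$.*

*Proof.* (i) Multiplying the equation by $\dot\chi$ and integrating gives $D\int\dot\chi^2=1/(2M)$. Multiplying by $\chi$ gives $\zeta\int\chi^2=M\int\dot\chi^2$.

(ii) The function $z=S_\zeta-1$ solves the same equation with $z(0)=-1$ and $\dot z(0)=0$. It tends to zero, and $M\dot z^2+\zeta z^2$ is nonincreasing, so $|z|\le1$. If $D^2\ge4M\zeta$, then $\chi_\zeta\ge0$ and $S_\zeta$ is nondecreasing.

(iii) In the mode with eigenvalue $\zeta>0$, the Laplace transform of $\theta-\theta^\circ$ is
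$$-\frac{Ms}{Ds+\zeta}\cdot\frac{r_\zeta}{Ms^2+Ds+\zeta}.$$
The first factor has modulus at most $M/D$ on the imaginary axis. By Parseval's identity and (i),
$$\int_0^\infty\|F-F^\circ\|^2\,dt\le\frac{M^2\|r\|^2}{2D^3}\le\frac{M^2}{4D^3}.$$
Extend $F$ and $F^\circ$ to negative times by $f^{\rm pre}$. By (2), $\sqrt{T_e(t)}$ is the $L^2$ norm of $F_e$ with respect to a probability density bounded by $1/\tau$. The triangle inequality gives the claim, since $M^2/(4D^3\tau)\le1/256$. ∎
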